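# Dual Quaternion SE(3) Synchronization under Gaussian Noise: Tight Lower Bounds for the Power Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Synchronization over SE(3) estimates $n$ poses from noisy relative motions. The dual quaternion generalized power method (DQGPM) is known to reduce its aggregate error geometrically down to a noise floor, under a nondegeneracy hypothesis in the case of translations. This paper determines how far such guarantees extend on the complete graph with additive Gaussian noise of level $\sigma=\delta\sqrt n$, for any sufficiently small constant $\delta>0$. With high probability, the nondegeneracy hypothesis fails. From a random start, DQGPM either does not converge or converges with asymptotic factor $1-\Theta(n^{-1/4})$. For bounded scenes, the largest relative translation error of its limit is $\Theta(n^{1/4})$, although the root-mean-square error is $O(\delta)$. Polynomial losses of both kinds set in at the sharp threshold $\sigma^2=n/(2\log n)$. The lower bounds are attained: the rotation objective has a unique local maximum up to gauge, and a diagonally shifted DQGPM converges to it.

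## 1 Introduction

Pose-graph estimation and multi-scan registration both require absolute poses to be inferred from inconsistent relative ones. Unit dual quaternions suit this task because rounding onto the group is a normalization. Hadi, Bendory and Sharon (2024) used them to build a spectral estimator. Zhao, Zhu and So (2026) refined it by the iteration $x^{k+1}=\Pi(Cx^k)$, called DQGPM, where $C=\hat x\hat x^*+\Delta$ is the measurement matrix and $\Pi$ normalizes each entry.

Their Theorem 3.2 allows noise of operator norm up to a small multiple of $n$. It gives $\ell_2$ error bounds that decay with ratio $1/10$ to a floor. Its translation bound assumes, among other conditions on the trajectory, that
$$\min_{k,i}\big|(Cx^k/n)_{i,\rm st}\big|\ge \tfrac12 .\tag{ND}$$

Three improvements suggest themselves: verifying (ND) for random noise, showing that the iterates converge at a dimension-free rate, and bounding every translation error. For phase and orthogonal synchronization, dimension-free convergence and entrywise control are known when $\sigma=O(\sqrt{n/\log n})$ (Zhong and Boumal, 2018; Ling, 2022). Recent analyses keep this restriction (Peng et al., 2026; arXiv:2612.42054), and recent landscape theorems presuppose a tight semidefinite relaxation (McRae, 2025; Ling, 2026). The operator-norm condition, in contrast, permits $\sigma$ of order $\sqrt n$.

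In this paper we show that all three improvements are impossible in that range, and we find the exact orders that replace them. The model is
$$C=\hat x\hat x^*+\sigma W+\epsilon\,\sigma'W',\qquad \hat x\in\mathrm{UDQ}^n,\tag{1}$$
where $W,W'$ are independent Hermitian quaternion matrices. Their entries are independent up to symmetry, with law $N(0,I_4)$ off the diagonal and $N(0,2)$ on it.

**Table 1.** Behavior of DQGPM when it converges, for $\sigma'=\sigma=\delta\sqrt n$ and bounded true translations. Orders are in probability.

| Noise level | $1-{}$convergence factor | Largest translation error | RMS translation error |
|---|---|---|---|
| $\sigma^2=\frac{n}{2\beta\log n}$, $\beta>1$ | $\Theta(1)$ | $n^{o(1)}$ | $O(\delta)$ |
| $\sigma^2=\frac{n}{2\beta\log n}$, $0<\beta<1$ | $n^{-(1-\beta)/4+o(1)}$ | $n^{(1-\beta)/4+o(1)}$ | $O(\delta)$ |
| $\delta$ a small constant | $\Theta(n^{-1/4})$ | $\Theta(n^{1/4})$ | $O(\delta)$ |

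The contributions, all for model (1) with $\sigma/\sqrt n$ below an absolute constant, are the following.

- The rotation objective has a unique local maximum, even for $\sigma$ of order $\sqrt n$, and we determine the order of its smallest Hessian eigenvalue (Theorem 2.2).
- The largest translation error at the associated fixed point diverges polynomially above a sharp threshold. A mean-square guarantee survives there without trajectory hypotheses (Theorem 2.3).
- The convergence factor obeys matching bounds (Theorem 3.1), and (ND) fails for every initialization once $\sigma^2$ exceeds $n/(8\log n)$ by a constant factor (Proposition 3.2).

The mechanism was predicted in a related model. Using the nonrigorous cavity method, Franz et al. (2022) found that vector spin glasses in a strong field have a unique minimum, with soft modes at sites of small cavity field. We prove such a picture for (1) through the Kac–Rice formula.

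That formula and the Sudakov–Fernique inequality were applied to the TAP free energy of $\mathbb Z_2$ synchronization by Celentano, Fan and Mei (2023). Transferring properties from a planted model by Kac–Rice appears in Huang (2024). The difficulty here is that the Hessian is nearly singular, while its determinant must be estimated within a constant factor.

### 1.1 Notation

Let $\mathbb S$ be the unit quaternions, and write $\mathrm{sc}$ and $\mathrm{im}$ for scalar and imaginary parts. A pose is $x_i=q_i(1+\epsilon b_i)$ with $q_i\in\mathbb S$ and $b_i$ imaginary. Its translation is $2q_ib_iq_i^*$. Products of vectors such as $qb$ are entrywise, and $\bar v$ is the *average* of the entries of $v$. Set $\operatorname{d}_{\rm st}(x,y)=\min_{z\in\mathbb S}\|x_{\rm st}-y_{\rm st}z\|_2$.

Let $\mathbb T=(\mathrm{im}\,\mathbb H)^n\cong\mathbb R^{3n}$, and let $P$ project onto $V=\{a\in\mathbb T:\bar a=0\}$. For a symmetric operator $M$ on $\mathbb T$, we write $M[a]=\langle a,Ma\rangle$, $M_V$ for its compression to $V$, $M_{ii}$ for its diagonal $3\times3$ blocks, and $\mu_1(M)\le\mu_2(M)\le\cdots$ for its eigenvalues. Operators on $V$ are extended by zero when we take blocks. Real vectors $\lambda,d$ act as diagonal operators $\Lambda,D$.

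"With high probability" (w.h.p.) means with probability tending to one. The symbols $O_P,\Omega_P,\Theta_P$ denote orders in probability, and $\lesssim$ hides absolute constants.

## 2 Limiting Estimator

Put $\delta=\sigma/\sqrt n$, $\delta'=\sigma'/\sqrt n$ and $C/n=A+\epsilon A'$. All asymptotic statements use the following assumption, in which $\delta_0$ is a small absolute constant.

**Standing assumption.** We have $\delta\le\delta_0$ and $\beta_n:=n/(2\sigma^2\log n)\to\beta\in[0,\infty)\setminus\{1\}$.

Define
$$L_n=\begin{cases}\delta^{-1}n^{(1-\beta_n)/4},&\beta<1,\\ 1,&\beta>1.\end{cases}$$
For constant $\delta$ we have $\beta=0$ and $L_n=\delta^{-1}e^{-1/(8\delta^2)}n^{1/4}$.

Following Boumal (2016), we allow a deterministic shift $\alpha\in[0,1]$:
$$x^{k+1}=\Pi\big((C+\alpha nI)x^k\big).\tag{2}$$
DQGPM is the case $\alpha=0$. The standard part of (2) seeks to maximize $f(q)=\frac12q^*Aq$ on $\mathcal Q=\mathbb S^n/\mathbb S$, the quotient by the gauge action $q\mapsto qz$.

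A point $q$ is critical when $(Aq)_i=\lambda_iq_i$ with real $\lambda_i$. Define $A^q$ on $\mathbb T$ by $A^q[a]=(qa)^*A(qa)$. The negative Hessian at a critical point is $\mathbf H=\Lambda-A^q$. It annihilates constant vectors, and we put $H=\mathbf H_V$.

**Proposition 2.1 (Fixed Points).** *Let $q$ be critical with all $\lambda_i+\alpha>0$. The Jacobian of the rotation update at $q$ is $J=I-(\Lambda+\alpha)^{-1}\mathbf H$. The point $q(1+\epsilon b)$ is fixed by (2) if and only if $\mathbf Hb=\zeta$, where $\zeta_i=\mathrm{im}(q_i^*(A'q)_i)$.*

Thus one operator governs both the convergence rate and the amplification of translation noise.

**Theorem 2.2 (Uniqueness and Spectral Gap).** *W.h.p. $f$ has exactly one local maximizer $q^\star$ in $\mathcal Q$. At that point $H\succ0$, and $\gamma:=\mu_1(H)=\Theta_P(1/L_n)$.*

Let $x^\star=q^\star(1+\epsilon H^{-1}\zeta)$. We measure translation accuracy by the gauge-invariant quantities
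$$E_{ij}=\big|(x_i^\star x_j^{\star*}-\hat x_i\hat x_j^*)_{\mathcal I}\big|,\qquad \mathrm{err}_\infty=\max_{i,j}E_{ij},\qquad \mathrm{err}_2^2=\frac1{n^2}\sum_{i,j}E_{ij}^2,$$
where $\mathcal I$ denotes the dual part. If all $|\hat b_i|\le B$, then $2E_{ij}$ is within $8B$ of the Euclidean error of the relative translation.

**Theorem 2.3 (Translation Error).** *For every deterministic ground truth,*
$$\mathrm{err}_\infty=\Omega_P(\delta'L_n).$$
*If $\max_i|\hat b_i|\le B$, then for every fixed $\varepsilon>0$,*
$$\mathrm{err}_\infty=O_P\big((B+\delta')(L_n+n^\varepsilon)\big),\qquad \mathrm{err}_2=O_P(B\delta+\delta').$$

**Remark 2.4 (Origin of the Exponent).** The multipliers behave like $\lambda_i=|h_i|+\kappa$, where the $h_i$ are independent Gaussian vectors in $\mathbb R^4$ and $\kappa\approx3\delta^2$. The response of the other nodes cancels $\kappa$ in the Hessian. What remains is $\min_i|h_i|$, which has order $n^{-1/4}$ in four dimensions. So for constant $\delta$, every normalization at the fixed point is uniformly nonsingular, yet the translations blow up.

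## 3 Iterative Estimation Performance

Assume that, given $C$, the initial rotations $q^0$ have a density on $\mathbb S^n$. This covers a spectral initializer computed by a fixed number of power steps from a Gaussian vector. The initial translations are arbitrary.

**Theorem 3.1 (Convergence Rate).** *Let $\varrho$ be the spectral radius of $J$ at $q^\star$, modulo constant vectors. Then*
$$1-\varrho=\Omega_P\Big(\frac1{L_n}\Big),\qquad 1-\varrho=O_P\Big(\frac1{(\alpha+\delta^2)L_n}\Big).$$
*W.h.p. over the data, and almost surely over the initialization, the following hold.*

1. *If the iterates (2) converge, their limit is $x^\star$ up to gauge, and $\limsup_k\operatorname{d}_{\rm st}(x^k,x^\star)^{1/k}=\varrho$.*
2. *They converge if $\alpha\ge6\delta$. For every $\alpha\in[0,1]$, they converge if $q^0$ lies in a sufficiently small, data-dependent neighborhood of $q^\star$.*

**Proposition 3.2 (Failure of Nondegeneracy).** *If $\beta<4$, then w.h.p. no trajectory of DQGPM satisfies (ND).*

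**Remark 3.3 (Scope).** These results do not contradict Zhao, Zhu and So, whose contraction stops at the error floor and whose translation bound is conditional on (ND). The lower bounds concern iteration (2), not all estimators. We do not prove global convergence for $\alpha=0$, since oscillating trajectories are not excluded. We make no attempt to optimize $\delta_0$.

## A Gaussian Preliminaries

Besides Gaussian concentration, integration by parts and the Poincaré inequality, we use two standard results.

- **Sudakov–Fernique** (Adler and Taylor, Theorem 2.2.3). Of two continuous Gaussian processes on a compact set with equal means, the one with smaller increment variances has the smaller expected maximum.
- **Kac–Rice** (Azaïs and Wschebor, Chapter 6). Let $f$ be Gaussian in a finite-dimensional space of smooth functions on a compact Riemannian manifold, with $\nabla f(y)$ nondegenerate for all $y$. Then $f$ is almost surely Morse, and for Borel $w\ge0$,
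$$\mathbb E\sum_{\nabla f(y)=0}w(y,f)=\int p_{\nabla f(y)}(0)\,\mathbb E\big[|\det\nabla^2f(y)|\,w(y,f)\mid\nabla f(y)=0\big]dy.$$

Conjugation by $\mathrm{diag}(\hat q_i)$ preserves the noise law, the iteration and the errors. We therefore take $\hat q=\mathbf1$, so that $A=\mathbf{11}^*/n+X$ with $X=\delta W/\sqrt n$. The norm $\|X\|$ has bounded moments and is at most $5\delta$ w.h.p.

Let $Z=X^{\mathbf 1}$, that is, $Z[a]=a^*Xa$. A function of $Z$ that is $L$-Lipschitz in Frobenius norm is an $O(L\delta/\sqrt n)$-Lipschitz function of a standard Gaussian vector. For unit $a,v\in\mathbb T$, direct computation gives
$$\mathbb E\,Z[a]Z[v]=\tfrac{2\delta^2}n|a^*v|^2,\qquad \mathbb E\langle a,Zv\rangle^2=\tfrac{\delta^2}n\big(1+\mathrm{sc}((a^*v)^2)\big).\tag{3}$$
Bessel's inequality gives $\sum_k|a^*v_k|^2\le4$ for real-orthonormal $v_k$. Diagonalizing a fixed $G\succeq0$ therefore yields
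$$\mathbb E\,ZGZ=\tfrac{\delta^2}n\big((\operatorname{tr}G)I+\mathcal T_G\big),\quad \|\mathcal T_G\|\le4\|G\|,\quad|\operatorname{tr}G\mathcal T_G|\le4\|G\|_F^2.\tag{4}$$

The four real components of $X\mathbf1$ are independent. The scalar one has covariance $\delta^2(I+\mathbf{11}^\top/n)$, and each imaginary one has covariance $\delta^2(I-\mathbf{11}^\top/n)$. By unitary invariance, $X\mathbf1$ is independent of $Z_V$.

At a critical point,
$$H=(\Lambda-X^q-R_q)_V,\qquad R_q[a]=\tfrac1n\Big|\sum_i(q_i-\bar q)a_i\Big|^2,$$
and $R_q$ has rank at most four.

**Constants.** We fix a small $\tau_*\le1/4$ as required below, put $K=\tau_*^{-2}+4$ and $\eta=1/(500\sqrt K)$, and then take $\delta_0$ small.

Call $(d,\tau)$ *admissible* if
$$n^{-2/5}\le\tau\le\min_id_i,\qquad \tfrac1n\sum d_i^{-2}\le K,\qquad \tfrac1n\sum d_i^2\le4.$$
For positive $d$ put $\kappa(d)=\frac{3\delta^2}n\sum d_i^{-1}$. Admissibility implies $\frac32\delta^2\le\kappa(d)\le3\sqrt K\delta^2$.

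Call $(q,d)\in\mathbb S^n\times\mathbb R^n$ *central* if $1-|\bar q|^2\le\eta^2$ and $\frac1n\sum(d_i-1)^2\le9\eta^2$. If $1-|\bar q|^2\le\eta^2$ and $(d,\tau)$ is admissible, Cauchy–Schwarz gives
$$R_q\preceq\Big(\tfrac1n\sum|q_i-\bar q|^2/d_i\Big)D\preceq2\eta\sqrt K\,D\preceq D/40.\tag{5}$$

## B Comparison with Independent Fields

Define a reference law $\mathbb Q_r$ as follows. Draw $h_i\sim N(r,\delta^2I_4)$ in $\mathbb H$, $u\sim N(0,2\delta^2/n)$ and $Z$, all independently. Set
$$d_i=|h_i|,\qquad q_i=h_i/d_i,\qquad \lambda_i=d_i+\kappa(d)+u,$$
and let $Z_V$ play the role of $(X^q)_V$. Let $\mathcal R$ be the event that $(q,d)$ is central and $(d,n^{-2/5})$ is admissible.

Call a critical point of $f$ *relevant* if $1-|\bar q|^2\le\eta^2$, $\frac1n\sum(\lambda_i-1)^2\le\eta^2$, and $H$ has at most one negative eigenvalue.

**Proposition B.1 (Comparison).** *Let $\mathcal E$ be a gauge-invariant Borel property of $(q,\lambda,(X^q)_V)$, and let $N$ count the relevant critical points in $\mathcal Q$ having it. Uniformly in $\mathcal E$,*
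$$\mathbb EN\lesssim\sup_{|r-1|\le33\delta^2}\mathbb Q_r(\mathcal E\cap\mathcal R)^{1/2}+o(1).$$

The proof rests on three lemmas. In the first two, $(d,\tau)$ is deterministic and admissible, and $M_0=D+\kappa(d)-Z$.

**Lemma B.2.** *Let $0\preceq R\preceq D/20$ be deterministic of rank at most four. For any $\delta\le\delta_0$, except with probability $O(e^{-n^{1/6}})$, we have $\mu_j(M_0-R)>\frac45\mu_j(D)$ for all $j$.*

For symmetric $S$ on $V$, define
$$F(S)=\min\Big\{\operatorname{tr}GS-\log\det G-\dim V:\ 0\prec G\preceq\tfrac5{4\tau}I,\ \|G\|_F^2\le5Kn\Big\}.$$
This function is concave and $O(\sqrt n)$-Lipschitz. Its gradient is the minimizing $G$, which is $O(\tau^{-2})$-Lipschitz in $S$ by strong convexity. For $S\succ0$ we have $F(S)\ge\log\det S$, with equality when $S^{-1}$ is feasible. On the event of Lemma B.2 with $R=0$, interlacing shows that $F=\log\det$ near $(M_0)_V$.

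**Lemma B.3.** *Let $G=\nabla F((M_0)_V)$ and $\kappa=\kappa(d)$. Uniformly in $d,\tau,i$,*
$$\mathbb EF((M_0)_V)\le3\sum\log d_i+\frac{n\kappa^2}{2\delta^2}+O(1),\qquad \mathbb E\operatorname{tr}G=\frac{n\kappa}{\delta^2}+O(\sqrt n),$$
$$\mathbb E\operatorname{tr}G_{ii}=\frac{3+o(1)}{d_i},\qquad \operatorname{Var}(\operatorname{tr}G_{ii})=o(\tau^{-2}).$$

Write $\det_1S=|\det S|$ if $S$ has at most one negative eigenvalue, and $\det_1S=0$ otherwise. Let $\phi_v$ be the centered Gaussian density with covariance $vI$ on $\mathbb R$ or $\mathbb H$. Set $\psi_\tau(t)=(t\vee\tau)^3e^{-(\tau-t)_+/(3\tau)}$.

**Lemma B.4.** *If $(q,d)$ is central and $(d\vee\tau,\tau)$ is admissible, then for every real $\kappa$,*
$$\phi_{\delta^2/n}(\kappa)\,\big\|{\det}_1(D+\kappa-Z-R_q)_V\big\|_{L^2}\lesssim\phi_{2\delta^2/n}\big(\kappa-\kappa(d\vee\tau)\big)\prod_i\psi_\tau(d_i).$$

*Proof of Proposition B.1.*

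**Step 1: Kac–Rice.** Gauge orbits have volume $2\pi^2n^{3/2}$. Fix $q$ and put $s_i=q_i^*\bar q$. The gradient is Gaussian on $V$ with mean $\mathrm{im}\,s$ and covariance $\delta^2I$. The gradient, the numbers $\lambda_i=\mathrm{sc}(q_i^*(Aq)_i)$, and $(X^q)_V$ are mutually independent. We may write $\lambda_i=d_i+\kappa$ with independent $d_i\sim N(\mathrm{sc}\,s_i,\delta^2)$ and $\kappa\sim N(0,\delta^2/n)$.

Given $\lambda$, the law of $\kappa$ is $N((\bar\lambda-|\bar q|^2)/2,\ \delta^2/2n)$. At relevant points we may thus impose $|\kappa|\le2\eta$ at the cost of a factor two, and this makes $(q,d)$ central. Put $h_i=d_iq_i$, so that $|d_i-s_i|=|h_i-\bar q|$. We obtain
$$\mathbb EN\lesssim\frac{\delta^3}{n^{3/2}}\int\prod_i\phi_{\delta^2}(h_i-\bar q)\,I(q,d)\,\mathrm dq\,\mathrm dd,$$
$$I(q,d)=1_{\rm central}\int\phi_{\delta^2/n}(\kappa)\,\mathbb E\big[{\det}_1(D+\kappa-Z-R_q)_V\,1_{\mathcal E}\big]\,\mathrm d\kappa.$$

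**Step 2: Decoupling.** Insert $1\le2\int_{|v-\bar h|\le\eta}\phi_{\delta^2/n}(v-\bar h)\,\mathrm dv$ with $v\in\mathbb H$. Centrality gives $|v|\in[\frac12,\frac32]$. Use the identity
$$\sum|h_i-\bar q|^2+n|\bar h-v|^2=\sum|h_i-v|^2+n|\bar h-\bar q|^2,$$
and rotate $v$ to $r=|v|$ by gauge invariance. With $Y=\mathrm{sc}(\bar h-\bar q)$, this gives
$$\mathbb EN\lesssim\frac{\sqrt n}\delta\int_{1/2}^{3/2}\!\mathrm dr\int\prod_i\phi_{\delta^2}(h_i-r)\,e^{-nY^2/2\delta^2}I(q,d)\,\mathrm dq\,\mathrm dd.\tag{6}$$

**Step 3: Too many small fields.** Consider the scales $\tau_*,\tau_*/2,\dots,\tau_{\min}$, where $\tau_{\min}\in[n^{-2/5},2n^{-2/5})$. Call $\tau$ *crowded* if $\#\{i:d_i<\tau\}>n(\tau/2)^{5/2}$. Let $\tau$ be the largest crowded scale, or $\tau_{\min}$ if there is none. Then
$$\tfrac1n\sum(d_i\vee\tau)^{-2}\le\tau_*^{-2}+\sum_{\tau'>\tau}(\tau'/2)^{1/2}\le K,$$
so Lemma B.4 gives $I\lesssim\prod\psi_\tau(d_i)$.

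The measure $\phi_{\delta^2}(tz-r)\psi_\tau(t)\,\mathrm dz\,\mathrm dt$ on $\mathbb S\times\mathbb R$ has mass at most one on $\{t\ge\tau\}$, by polar coordinates. Its mass $p$ on $\{t<\tau\}$ is $O(\tau^4)$. Indeed, the density $\phi_{\delta^2}(tz-r)$ is uniformly bounded for $|t|\le1/4$, and $\psi_\tau(t)\lesssim\tau^4|t|^3$ for $t<-1/4$.

Let $k=\lfloor n(\tau/2)^{5/2}\rfloor+1$. For small $\tau_*$, the product mass on which $\tau$ is crowded is at most
$$\binom nkp^k(1+p)^n\le(C_0\tau^{3/2})^k,$$
where $C_0$ does not depend on $\tau_*$. Choose $\tau_*$ with $C_0\tau_*^{3/2}\le1/2$. Since $\tau\le2(k/n)^{2/5}$, the mass is $O(n^{-3/5})$. All crowded scales together contribute $O(\delta^{-1}n^{-1/10}\log n)=o(1)$ to (6).

**Step 4: The remaining fields.** If no scale is crowded, then all $d_i\ge\tau_{\min}$. Lemma B.4 and Cauchy–Schwarz give $I\lesssim1_{\mathcal R}\,\mathbb Q_r(\mathcal E\mid h)^{1/2}\prod d_i^3$. The product is the polar Jacobian, so this part of (6) is at most a constant times
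$$\frac{\sqrt n}\delta\int_{1/2}^{3/2}\big(\mathbb E_{\mathbb Q_r}e^{-nY^2/\delta^2}\big)^{1/2}\,\mathbb Q_r(\mathcal E\cap\mathcal R)^{1/2}\,\mathrm dr.$$
Since $|q_i-1|\le4|h_i-r|$, the variable $Y$ is sub-Gaussian at scale $O(\delta/\sqrt n)$ about its mean $\xi(r)=r-\mathbb E\,\mathrm{sc}\,q_1$. The first factor is therefore $O(e^{-cn\xi(r)^2/\delta^2})$ for an absolute $c>0$.

The same inequality gives $|\xi(r)-(r-1)|\le32\delta^2$. Also $\mathbb E|h_1|^{-3}\lesssim1$, so Hölder's inequality gives
$$\xi'(r)=1-\mathbb E\,|\mathrm{im}\,h_1|^2/|h_1|^3\ge1-O(\delta)\ge\tfrac12.$$
Hence the weight in $r$ has bounded total mass, of which $o(1)$ lies on $|r-1|>33\delta^2$. ∎

### B.1 Proof of Lemma B.2

Order $d_1\le\dots\le d_n$, fix $k$, and restrict all operators to the nodes $k,\dots,n$. Put $s=0.9d_k$ and $S=D-s-R\succeq D/20$. The rank bound on $R$ gives
$$\operatorname{tr}S^{-1}\le\operatorname{tr}(D-s)^{-1}+80/d_k\le\operatorname{tr}D^{-1}+30Knd_k+80/d_k.$$

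By (3), the increments of $Z[a]$ on the unit sphere are dominated by those of $2\delta n^{-1/2}\langle g,a\rangle$, with $g$ standard Gaussian. Sudakov–Fernique and completion of the square yield
$$\mathbb E\max_{\|a\|_2=1}(Z-S)[a]\le\tfrac{\delta^2}n\operatorname{tr}S^{-1}\le\kappa(d)+0.05\,d_k$$
for small $\delta_0$ and large $n$.

The restriction of $M_0-R$ thus has expected least eigenvalue at least $0.85d_k$. By concentration, that eigenvalue exceeds $0.8d_k$ except with probability $e^{-cn\tau^2}$. The restriction has codimension $3k-3$, so then $\mu_{3k-2}(M_0-R)>0.8d_k$. A union bound over $k$ finishes the proof. ∎

### B.2 Proof of Lemma B.3

The gradient of $F$ and its derivative are polynomially bounded, so the exceptional event of Lemma B.2 contributes negligibly below.

**The value.** Let $S_t=(D+t\kappa-\sqrt tZ)_V$ and $G_t=\nabla F(S_t)$. Lemma B.2 applies with $\delta\sqrt t$ in place of $\delta$. With $\tilde Z$ an independent copy of $Z$, integration by parts and (4) give
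$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathbb EF(S_t)&=\mathbb E\big[\kappa\operatorname{tr}G_t-\tfrac12\operatorname{tr}G_t\tilde ZG_t\tilde Z\big]+o(1)\\&\le\mathbb E\big[\kappa\operatorname{tr}G_t-\tfrac{\delta^2}{2n}(\operatorname{tr}G_t)^2\big]+O(1)\le\frac{n\kappa^2}{2\delta^2}+O(1).\end{aligned}$$
At $t=0$ we have $F(D_V)=\log\det D_V=3\sum\log d_i+3\log(\frac1n\sum d_i^{-1})$. Integration proves the first claim.

**The variances.** Since $\nabla F$ is $O(\tau^{-2})$-Lipschitz, the Poincaré inequality gives $\operatorname{Var}(\operatorname{tr}G_{ii})\lesssim1/(n\tau^4)=o(\tau^{-2})$. Off the exceptional event, the gradient of $\operatorname{tr}G$ has squared norm $\|G^2\|_F^2\lesssim n\tau^{-2}$. Hence $\operatorname{Var}(\operatorname{tr}G)\lesssim\tau^{-2}\le n$.

**The means.** Put $\theta_i=\mathbb E\operatorname{tr}G_{ii}$ and $\rho_i^2=\mathbb E\operatorname{tr}(G^2)_{ii}$. Then $\theta_i\lesssim\rho_i\lesssim1/\tau$ and $\sum\rho_i^2\le5Kn$. Off the exceptional event,
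$$M_0G=P+(I-P)M_0G.$$
Take the expected trace of the $i$-th block. Rows of $I-P$ have norm $n^{-1/2}$ and $\|(I-P)M_0\|$ has bounded moments, so the right side contributes $3+O((1+\rho_i)/\sqrt n)$. On the left, integration by parts, (4) and the variance bound give
$$\mathbb E\operatorname{tr}(ZG)_{ii}=\tfrac{\delta^2}n\,\theta_i\sum_j\theta_j+O\big((1+\rho_i)/\sqrt n\big).$$
With $\omega=\sum_j(3/d_j-\theta_j)$, we conclude that
$$3-d_i\theta_i=\tfrac{\delta^2}n\,\omega\,\theta_i+O\big((1+\rho_i)/\sqrt n\big).\tag{7}$$

Divide by $d_i$ and sum. As $\sum(1+\rho_i)/d_i\lesssim n$, we get $|\omega|\lesssim\delta^2|\omega|+\sqrt n$. So $\omega=O(\sqrt n)$, which is the claim on $\mathbb E\operatorname{tr}G$. Now (7) gives $|3-d_i\theta_i|\lesssim1/(\tau\sqrt n)=o(1)$. ∎

### B.3 Proof of Lemma B.4

Put $d'=d\vee\tau$, $\kappa'=\kappa(d')$ and $u=\kappa-\kappa'$. Build $M_0,F,G$ from $(d',\tau)$, and let $S=(D+\kappa-Z-R_q)_V$.

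Reflecting a single negative eigenvalue adds a positive semidefinite operator of trace $2\mu_1(S)_-$. Therefore
$$\log{\det}_1S\le F_1(S):=F(S)+\tfrac5{2\tau}\mu_1(S)_-.$$
Concavity and Weyl's inequality give
$$F(S)\le F((M_0)_V)-\sum(\tau-d_i)_+\operatorname{tr}G_{ii}+u\operatorname{tr}G,$$
$$\mu_1(S)_-\le\mu_1(M_0-R_q)_-+\sum(\tau-d_i)_++|u|.$$
By (5) and Lemma B.2, $\mathbb E\mu_1(M_0-R_q)_-$ is negligible. Since $3-o(1)-\frac52\ge\frac13$, Lemma B.3 yields
$$\mathbb EF_1(S)\le\sum\log\psi_\tau(d_i)+\frac{n(\kappa^2-u^2)}{2\delta^2}+O(1+\sqrt n|u|).$$
The last term is at most $nu^2/(4\delta^2)+O(1)$. Finally, $F_1$ is $O(\sqrt n)$-Lipschitz, so concentration gives $\mathbb Ee^{2F_1}\lesssim e^{2\mathbb EF_1}$. ∎

## C Proofs in Section 2

### C.1 Proof of Proposition 2.1

Put $\nu_i=|((A+\alpha)q)_i|$. Expanding the normalization shows that one step of (2) is
$$q_i^+=\frac{((A+\alpha)q)_i}{\nu_i},\qquad b_i^+=\frac1{\nu_i}\,\mathrm{im}\Big(q_i^{+*}\big((A+\alpha)(qb)+A'q\big)_i\Big).\tag{8}$$
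The part linear in $b$ is the derivative of $q\mapsto q^+$. At the given critical point, (8) reads $b^+=Jb+(\Lambda+\alpha)^{-1}\zeta$, which proves both claims. Note that $\zeta\in V$ because $q^*A'q$ is real. ∎

### C.2 Estimates in the Reference Model

Work under $\mathbb Q_r$ on $\mathcal R$, uniformly in $|r-1|\le33\delta^2$. By Proposition B.1, gauge-invariant conclusions that hold there w.h.p., or as orders in probability, also hold at all relevant critical points. We call this *transfer*. Write $d_{\min}=\min d_i$ and $S_p=\sum d_i^{-p}$.

If $\beta<1$, the density of $h_i$ on $\{|h|\le\delta^2\}$ is within constant factors of $\delta^{-4}e^{-1/(2\delta^2)}=L_n^4/n$. Thus $n\,\mathbb Q_r(d_i\le t)\asymp(tL_n)^4$ for $t\le\delta^2$, and $1/L_n=o(\delta^2)$.

If $\beta>1$, both $\max|h_i-r|$ and $\max(r-\mathrm{sc}\,h_i)$ tend to $\beta^{-1/2}$ in probability. The imaginary part at the latter maximizing index tends to zero, so $d_{\min}\to1-\beta^{-1/2}$.

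In both cases,
$$d_{\min}=\Theta_P(1/L_n),\qquad S_2,S_3=O_P(n),\qquad S_p=O_P(L_n^p+n\delta^{-2p})\quad(p>4).\tag{9}$$
For $\beta<1$, the last bound follows by taking the expectation over $d_i\ge c/L_n$ for a small $c>0$.

Put $M=\Lambda-Z$. Since $|u|=o_P(d_{\min})$, Lemma B.2 and (5) give w.h.p.
$$\mu_j(M-2R_q)\ge\tfrac12\mu_j(D),\qquad\text{hence}\qquad\mu_j(H)\ge\tfrac12\mu_j(D).\tag{10}$$
Also $H\preceq2(M_0)_V$ w.h.p. Lemma B.3 with $\tau=d_{\min}$, applied at the minimizing node, then gives w.h.p.
$$\max_i\operatorname{tr}(H^{-1})_{ii}\ge1/d_{\min}.\tag{11}$$
In particular $d_{\min}/2\le\mu_1(H)\le3d_{\min}$. Finally, w.h.p.
$$\delta^2\le\min_i\lambda_i\le d_{\min}+4\sqrt K\delta^2.\tag{12}$$

### C.3 Proof of Theorem 2.2

Assume $\|X\|\le5\delta$ and that $f$ is Morse. Let $q$ be a local maximizer and put $m=|\bar q|$. Regarding the $q_i$ as vectors in $\mathbb R^4$, put $\Sigma=\frac1n\sum q_iq_i^\top$.

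We average the second-order condition, in the manner of Bandeira, Boumal and Voroninski (2016). Apply $\sum\lambda_i|e_i|^2\ge e^*Ae$ to $e_i=(I-q_iq_i^\top)v$, and sum over an orthonormal basis of vectors $v\in\mathbb R^4$. This gives
$$3(m^2+5\delta)\ge\|I-\Sigma\|_F^2-15\delta\ge2+m^4-15\delta.$$
Hence $(1-m^2)(2-m^2)\le30\delta$, and $m^2\ge1-30\delta$.

At any critical point, $(\lambda_i-1)q_i=\bar q-q_i+(Xq)_i$, so
$$n^{-1/2}\|\lambda-\mathbf1\|_2\le\sqrt{1-m^2}+5\delta.\tag{13}$$
Every local maximizer is therefore relevant.

Choose the gauge in which $\bar q>0$, and move each $q_i$ to $1$ along a shortest geodesic. Scalar parts increase, so $2f/n\ge1-35\delta$ along the path. Two distinct local maximizers would thus lie in one component of $\{2f/n\ge1-36\delta\}$.

Components of the superlevel sets of a Morse function merge only at critical points where $H$ has exactly one negative eigenvalue. Such a point would have $m^2\ge1-41\delta$ and would be relevant by (13). By (10) and transfer, w.h.p. none exists. This proves uniqueness. The order of $\gamma$ follows from (9)–(11) and transfer. ∎

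### C.4 Proof of Theorem 2.3

Write $q=q^\star$. Given $W$, we have $\zeta=\zeta^0+\delta'g$, where $g$ is standard Gaussian on $V$ and
$$\zeta_i^0=\mathrm{im}\Big(q_i^*\,\tfrac1n\sum_j(\hat b_i-\hat b_j)q_j\Big).$$
With $b=H^{-1}\zeta$,
$$E_{ij}=|b_i-b_j-q_i^*(\hat b_i-\hat b_j)q_j|.\tag{14}$$

**Lower bound.** Averaging inside (14) over $j$ gives $\mathrm{err}_\infty\ge|b_i-c_i|$, where $c_i$ is determined by $W$. By (9), (11) and transfer, some node $i$ has $\operatorname{tr}(H^{-1})_{ii}=\Omega_P(L_n)$. Given $W$, a coordinate of that $b_i$ is Gaussian with standard deviation $\Omega_P(\delta'L_n)$. The bound on the Gaussian density proves the claim.

**Upper bound, noise part.** For fixed $p\ge2$, we have $\mathbb E_g\|H^{-1}g\|_p^p\lesssim_p\operatorname{tr}H^{-p}$. In the reference model, $\operatorname{tr}H^{-p}\lesssim_pS_p$ by (10). Transfer of (9), with $p=2$ and with $p$ large, shows that the noise contributes $O_P(\delta')$ to $\mathrm{err}_2$ and $O_P(\delta'(L_n+n^\varepsilon))$ to $\mathrm{err}_\infty$.

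**Upper bound, signal part.** It remains to bound (14) with $a=H^{-1}\zeta^0$ in place of $b$, which we may do in the reference model. Center $\hat b$, at most doubling $B$. Then $\|\zeta^0\|_\infty\lesssim B$ and $\|\zeta^0-\hat b\|_2\lesssim B\|q-\mathbf1\|_2=O_P(B\delta\sqrt n)$.

Given $(h,u)$, the law of $M$ is invariant under conjugation by independent signs at the nodes. This conjugation preserves the spectrum. For any $v\in\mathbb T$ determined by $h$, Khintchine's inequality on the event $\{\mu_j(M)\ge\mu_j(D)/2\ \forall j\}$ therefore gives
$$\|M^{-1}v\|_p=O_P\big(\|v\|_\infty S_p^{1/p}\big),\qquad p\ge2.\tag{15}$$

Now $Ma=\zeta^0+R_qa+c\mathbf1$ for some imaginary $c$. Here $(R_qa)_i=\mathrm{im}((q_i-\bar q)^*w)$ for a quaternion $w$ with $n|w|^2=R_q[a]$. Since $M\succeq2R_q$, we have $M[a]\le2\langle\zeta^0,a\rangle$. Cauchy–Schwarz and (15) then give
$$M[a]\le4\langle\zeta^0,M^{-1}\zeta^0\rangle=O_P(nB^2).$$
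So $w=O_P(B)$. Pairing the equation with $c\mathbf1$ and using $M[c\mathbf1]\lesssim n|c|^2$ gives $c=O_P(B)$.

Thus $a$ is $M^{-1}\zeta^0$ plus a combination of seven vectors $M^{-1}v$, with coefficients $O_P(B)$ and each $v$ bounded and determined by $h$. By (15), $\|a\|_p=O_P(BS_p^{1/p})$. Taking $p$ large proves the bound on $\mathrm{err}_\infty$.

Finally, $a-\zeta^0=P\big((I-\Lambda)a+Za+R_qa\big)$. Since $\|\lambda-\mathbf1\|_6=O_P(\delta n^{1/6})$ and $\|Z\|+\|R_q\|=O_P(\delta)$,
$$\|a-\zeta^0\|_2\le\|\lambda-\mathbf1\|_6\|a\|_3+O_P(\delta)\|a\|_2=O_P(B\delta\sqrt n).$$
Substitution into (14) proves the bound on $\mathrm{err}_2$. ∎

## D Proofs in Section 3

### D.1 Proof of Theorem 3.1

**Step 1: The spectrum of $J$.** Put $\Lambda_\alpha=\Lambda+\alpha$. By (12) and transfer, $\Lambda_\alpha\succeq(\alpha+\delta^2)I$ at $q^\star$. Since $\|A\|\le2$, also $\Lambda_\alpha\preceq\mathbf H+3I$. The operator $J$ is self-adjoint for the inner product defined by $\Lambda_\alpha$. By Courant–Fischer, the least nonzero eigenvalue of $I-J$ lies in
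$$\Big[\frac\gamma{\gamma+3},\ \frac\gamma{\alpha+\delta^2}\Big].$$

For the other end of the spectrum, consider $\mathbf H^+=2\Lambda-\mathbf H$ in the reference model. Put $R'[a]=\frac4n|\sum(d_i-1)a_i|^2$. On $\mathcal R$, Cauchy–Schwarz gives $R'\preceq4(9\eta^2+3\eta\sqrt K)D\preceq D/20$. For $a\in V$ and imaginary $c$,
$$\mathbf H^+[a+c\mathbf1]\ge(\Lambda+Z-R')[a]+(2\bar\lambda-1)n|c|^2.$$
Lemma B.2 applied to $-Z$, followed by transfer, gives $\mu_1(\mathbf H^+)=\Omega_P(1/L_n)$ at $q^\star$.

There $\mathbf H^+=\Lambda+A^q$, so $\Lambda_\alpha\preceq\mathbf H^++3I$. Hence all eigenvalues of $I+J=\Lambda_\alpha^{-1}(\mathbf H^++2\alpha)$ are $\Omega_P(1/L_n)$. With Theorem 2.2, this proves both bounds on $1-\varrho$.

**Step 2: Exceptional initializations.** Let $T$ be the rotation update. For fixed $q$, $\det DT(q)$ is analytic in $A$ on the complement of finitely many affine subspaces of codimension four. This set is connected, and the determinant is one at $A+\alpha=I$. By Fubini, almost surely $T$ is a local diffeomorphism at almost every point. So it pulls null sets back to null sets.

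We now use the usual stable-manifold cone argument. Let $y\in\mathcal Q$ be a critical point with all $\lambda_i+\alpha>0$. Let $\varrho_y$ be the spectral radius of $DT(y)$, and let $0\le\varrho'<\varrho_y$. Split the tangent space as $E_+\oplus E_-$, where $E_+$ carries the eigenvalues of modulus $\varrho_y$.

In a small chart, $T$ preserves the cone $\|v_+\|\ge\|v_-\|$ of differences of points, and multiplies $\|v_+\|$ by at least $(\varrho_y+\varrho')/2$. Each translate of $E_+$ thus contains at most one point whose orbit stays in the chart and converges to $y$ with root rate at most $\varrho'$. These points and all their preimages form a null set.

Taking $\varrho'=1$ excludes convergence to any critical point that is not a local maximizer. Taking rational $\varrho'<\varrho$ excludes faster convergence to $q^\star$. Linearization gives the matching upper bound on the rate.

**Step 3: The limit.** If the iterates converge, their rotation limit is critical with $\lambda_i+\alpha\ge0$. Equality has probability zero: the finitely many critical orbits do not depend on the diagonal of $A$, and $A_{ii}$ enters $\lambda_i$ additively. Step 2, Theorem 2.2 and Proposition 2.1 now prove part 1.

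**Step 4: Convergence.** If $\alpha\ge6\delta$, then $A+\alpha\succeq\delta I$, and
$$f(q^{k+1})-f(q^k)\ge\tfrac\delta2\|q^{k+1}-q^k\|_2^2.$$
The steps tend to zero and all limit points are critical. Since there are finitely many in $\mathcal Q$, the sequence converges in $\mathcal Q$, almost surely to $q^\star$. For arbitrary $\alpha$, the same conclusion holds near $q^\star$ because $\varrho<1$.

In either case the steps decay geometrically, so $q^k$ converges geometrically in $\mathbb S^n$. By (8), $v^k=b^k-H^{-1}\zeta$ satisfies
$$v^{k+1}=Jv^k+O(\theta^k)(1+\|v^k\|)$$
for some $\theta<1$, with data-dependent constants. In the $\Lambda_\alpha$ norm, $J$ is nonexpansive, and $J^k$ tends to a projection onto constant vectors. Hence $v^k$ is bounded and converges to a constant vector, which is a gauge translation. ∎

### D.2 Proof of Proposition 3.2

Assume $\|X\|\le5\delta$ and that a trajectory satisfies (ND). Put $\nu_i^k=|(Aq^k)_i|\ge\frac12$. The bounded sequence $\mathrm{sc}(q^{k+1*}Aq^k)$ has increments $\frac12\sum_i\nu_i^{k+1}|q_i^{k+2}-q_i^k|^2$, so $q^{k+2}-q^k\to0$.

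A limit point $(q,q')$ of $(q^k,q^{k+1})$ therefore satisfies $(Aq)_i=\nu_iq_i'$ and $(Aq')_i=\nu_i'q_i$ with $\nu_i,\nu_i'\ge\frac12$. Then
$$(q-q')^*A(q-q')=-\tfrac12\sum(\nu_i+\nu_i')|q_i-q_i'|^2\le-\tfrac12\|q-q'\|_2^2.$$
As $A\succeq-5\delta I$, this forces $q=q'$. So $q$ is critical with all $\lambda_i\ge\frac12$.

The quaternion matrix $\mathrm{diag}(\lambda)-A$ is positive definite on $\mathbf1^\perp$ and annihilates $q$. It is thus positive semidefinite, which makes $q$ the global maximizer $q^\star$.

However, when $\beta<4$, the estimates on $d_{\min}$, (12) and transfer give $\min_i\lambda_i<\frac12$ at $q^\star$ w.h.p. This contradiction proves the proposition. ∎
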